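\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{One Linear Constraint Keeps Sampled Control Barrier Function Programs Feasible, Given a Margin of First Order in the Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control Barrier Functions (CBFs) turn a safety-critical control problem into one quadratic program (QP) per sampling instant. Under control bounds, a later QP may have no solution. Xiao, Belta and Cassandras showed, in continuous time, that one added linear constraint prevents this if there is a single safety constraint and an auxiliary function meets sign and alignment conditions. We remove these conditions and treat the sampled sequence itself. The system is control affine, with $q$ inputs in a polytope and a vector field that is $L$-Lipschitz and bounded by $M$. It may have any number of CBF constraints of any relative degrees, scaled to be $1$-Lipschitz in the state. We show that one added linear constraint can keep the QPs feasible if and only if they can be kept feasible using vertices of their constraint polytopes. Our main theorem implies that, for horizon $T$ and sampling period $h$, this holds whenever some input sequence satisfies the CBF constraints with margin $3(q+3)Me^{LT}h$. A nonnegative margin is necessary for any controller. The added constraint never makes a feasible QP infeasible, and it is absent while the stated margin is available. In the worst case, the margin is optimal up to an absolute constant for small $h$. We also give infinite-horizon results and apply them to adaptive cruise control.
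\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A controller for a safety-critical system has to respect state constraints and actuator limits, often with little time for computation. Control Barrier Functions (CBFs) replace each state constraint by an inequality that is linear in the input \cite{Ames2014}. Exponential and high order CBFs (HOCBFs) do so for any relative degree \cite{Nguyen2016,Xiao2019}. With a quadratic cost and a relaxed Control Lyapunov Function (CLF), one obtains a small quadratic program (QP), whose solution is held until the next sample. Nothing in this QP ensures that the next one has a solution.

Xiao, Belta and Cassandras \cite{XBC} proposed to repair this with a single extra linear inequality, or \emph{row}, that never conflicts with the others. Their main theorem covers one safety constraint. It needs an auxiliary function $\varphi$ that does not decrease along the drift and whose input coefficient is a positive multiple of that of the HOCBF constraint. Such a function need not exist, and the proof is an argument in continuous time. Necessary conditions and the compatibility of several safety constraints are left open there.

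Later work has followed several lines. Liu, Xiao and Belta \cite{Liu2023} replace the alignment condition by an auxiliary variable. They keep a sign assumption, and the dynamics of the variable are singular where feasibility is lost. Input constrained CBFs \cite{Agrawal2021} give a single row once a terminal condition has been verified. Explicit results are available for constant control authority \cite{Breeden2021}, integrator chains \cite{Fisher2024}, box constraints on outputs \cite{Cohen2025} and classes of linear systems \cite{Mousavi2026}. Backup CBFs \cite{Gurriet2018,Cohen2026} impose a continuum of rows along a predicted trajectory. Finitely many of these can be merged by a soft minimum \cite{Rabiee2023}, and Alan and De Schutter \cite{Alan2025} prove feasibility of the merged row under a strict safety condition. Converse theorems for CBFs are given in \cite{Mestres2024}. All these guarantees concern continuous time.

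For sampled systems, discrete-time CBFs \cite{Agrawal2017} and predictive filters \cite{Wabersich2021} give recursive feasibility through constraints that are in general nonlinear. The sampling margins of \cite{Breeden2022} keep the constraint linear, but they grow with the curvature of the barrier function, and the largest feasible set may have corners. The classical way to follow an arbitrary set with one linear inequality is extremal aiming \cite{Krasovskii1988}. Its standard error estimate is of order $\sqrt h$, where $h$ is the sampling period.

In this paper we determine what one row can achieve. We assume bounded Lipschitz dynamics, Lipschitz constraints and a polytope of inputs. We make no sign, alignment or rank assumption, and the number of safety constraints is arbitrary.
\begin{itemize}
\item We give a necessary and sufficient condition for one row to keep the sampled QPs feasible (Thm.~\ref{thm:exact}). It holds at every state certified by the theorem of \cite{XBC} (Cor.~\ref{cor:xbc}).
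\item We construct a row that works from every state at which feasibility can be maintained with a robustness margin of order $h$, and that is absent at these states (Thm.~\ref{thm:main}). On a finite horizon, one input sequence with slack of order $h$ is enough (Cor.~\ref{cor:finite}).
\item We show that this slack is optimal in the worst case, up to an absolute constant and for small $h$, jointly in $h$, the horizon and the number of inputs (Thm.~\ref{thm:lower}).
\end{itemize}
The construction starts from a feasible input sequence or a robustly feasible family of sets. We do not make these easier to find for nonlinear systems.

The feasibility constraint of \cite{XBC} says that a fixed corner of the input box remains admissible. We replace this corner by a moving \emph{reserve input}, which accumulates the difference between a safe input and the applied one. Related ideas are integral CBFs \cite{Ames2020}, sum-up rounding \cite{Sager2012}, the rounding lemma of B\'ar\'any and Grinberg \cite{Barany1981} and Schneider's measure of nonconvexity \cite{Schneider1975}. Those rounding results concern sets that are fixed in advance. Here the polytope of admissible inputs depends on the state, with no uniform Lipschitz bound.

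Sec.~\ref{sec:pre} recalls HOCBFs and the theorem of \cite{XBC}, and Sec.~\ref{sec:prob} states the problem. Sec.~\ref{sec:fc} contains the results and their proofs. Sec.~\ref{sec:case} treats two cruise control problems, and Sec.~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}
\label{sec:pre}

We study the control affine system
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\RR^n,\ u\in U,
\end{equation}
where $U\subset\RR^q$ is a bounded polytope with nonempty interior. The standard case is a box $u_{\min}\le u\le u_{\max}$.

\begin{definition}[Class $\mathcal K$ function]
A function $\alpha$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. We take such functions to be defined on all of $\RR$.
\end{definition}

\begin{definition}[HOCBF constraint \cite{Xiao2019}]
Let $b:\RR^n\to\RR$ have relative degree $m$, so that $u$ first appears in its $m$-th derivative along (\ref{eq:sys}). Given sufficiently smooth class $\mathcal K$ functions $\alpha_i$, put $\psi_0=b$ and
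\[
\psi_i=\dot\psi_{i-1}+\alpha_i(\psi_{i-1}),\qquad i=1,\dots,m.
\]
The HOCBF constraint for $b\ge0$ is $\psi_m(x,u)\ge0$.
\end{definition}

The function $\psi_m$ is affine in $u$, with coefficient $L_gL_f^{m-1}b(x)$. A Lipschitz controller that satisfies the constraint at all times keeps $\psi_0,\dots,\psi_{m-1}$ nonnegative if they start so \cite{Xiao2019}. The result that we improve is the following.

\begin{theorem}[{\cite[Thms.~3 and 5]{XBC}}]\label{thm:xbc}
Let $U$ be a box containing $0$, and let $L_gL_f^{m-1}b\le0$ componentwise. Put $b_F(x)=\psi_m(x,u_{\min})$. Suppose that
\begin{equation}\label{eq:xbc}
\begin{gathered}
L_fb_F+L_gb_F\,u+\alpha_f(b_F)=\psi_m(x,u)+\varphi(x),\\
L_f\varphi\ge0,\qquad L_g\varphi=\gamma L_gL_f^{m-1}b
\end{gathered}
\end{equation}
for all $x,u$, with $\gamma>0$ and $\alpha_f$ of class $\mathcal K$. If $b_F(x_0)\ge0$ and $\varphi(x_0)\ge0$, then the CBF constraint for $\varphi$, the HOCBF constraint and the control bounds remain jointly feasible when they are enforced in continuous time.
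\end{theorem}

We use two facts from convex geometry. Helly's theorem says that finitely many convex sets in $\RR^q$ have a common point if every $q+1$ or fewer of them do. The second fact is needed only for Cor.~\ref{cor:rows}.

\begin{theorem}[Dobbins \cite{Dobbins2015}]\label{thm:dobbins}
Let $Q,e$ be positive integers. Every point of a polytope of dimension $Qe$ is the mean of $Q$ points that lie in $e$-dimensional faces of the polytope.
\end{theorem}

\section{PROBLEM FORMULATION AND APPROACH}
\label{sec:prob}

\textbf{Safety constraints:} We are given $J$ inequalities $s_j(x,u)\ge0$, $j=1,\dots,J$, each affine in $u$. Typically they are the HOCBF constraints of several safety requirements. They need not depend on $u$, so a requirement $b(x)\ge0$ may itself be put on the list.

\textbf{Control constraints:} We write the facet inequalities of $U$ as $s_i(x,u)\ge0$, $i=J+1,\dots,\nu$. They do not depend on $x$. For a box, $\nu=J+2q$. The admissible and strictly admissible inputs are
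\begin{align*}
K(x)&=\{u:s_i(x,u)\ge0,\ i=1,\dots,\nu\},\\
K^+(x)&=\{u:s_i(x,u)>0,\ i=1,\dots,\nu\}.
\end{align*}

\textbf{Objective:} At the times $kh$, $0\le k<N$, a quadratic cost is minimized over $u\in K(x_k)$, possibly with a relaxed CLF constraint. We allow $N=\infty$ and write $T=Nh$. Since the CLF constraint is relaxed, the QP is feasible exactly when $K(x_k)\ne\emptyset$. The chosen input is held for one period, which gives
\[
x_{k+1}=\Phi(x_k,u_k).
\]
An input sequence is \emph{feasible} if $u_k\in K(x_k)$ for all $k<N$.

\begin{assumption}\label{as:lip}
There are a norm on $\RR^n$ and constants $M>0$, $L\ge0$ such that, for all $x,y\in\RR^n$, $u\in U$ and $j\le J$,
\begin{gather*}
\|F(x,u)\|\le M,\quad \|F(x,u)-F(y,u)\|\le L\|x-y\|,\\
|s_j(x,u)-s_j(y,u)|\le\|x-y\|.
\end{gather*}
\end{assumption}

The constant $1$ in the last bound is obtained by scaling $s_j$. Integration and Gronwall's inequality give
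\begin{align}
\|\Phi(x,u)-x\|&\le Mh,\label{eq:e1}\\
\|\Phi(x,u)-x-hF(x,u)\|&\le LMh^2/2,\label{eq:e2}\\
\|\Phi(x,u)-\Phi(y,u)\|&\le e^{Lh}\|x-y\|.\label{eq:e3}
\end{align}

\begin{remark}\label{rem:local}
Suppose the data are only locally Lipschitz, but $D=\{x:K(x)\ne\emptyset\}$ is bounded. Compose them with the projection onto a Euclidean ball that contains the unit neighborhood of $D$. After scaling the $s_j$, Assumption~\ref{as:lip} holds. The sets $K(x)$ are unchanged, and so is $\Phi$ on $D\times U$ if $Mh\le1$. Hence the results below apply to such data.
\end{remark}

As in \cite{XBC}, the guarantee must hold for every input that the augmented QP allows. It is then independent of the cost and of the CLF.

\begin{definition}[Feasibility constraint]\label{def:fc}
An $r$-row constraint assigns to each $k<N$ and $x$ a set $H_k(x)\subset\RR^q$ given by at most $r$ nonstrict linear inequalities. It is \emph{absent} where $H_k(x)=\RR^q$. It is a \emph{feasibility constraint for $x_0$} if
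\begin{enumerate}
\item[(a)] $K(x)\cap H_k(x)\ne\emptyset$ whenever $K(x)\ne\emptyset$, and
\item[(b)] every state $x_k$, $k<N$, reached from $x_0$ with inputs $u_l\in K(x_l)\cap H_l(x_l)$, $l<k$, has $K(x_k)\ne\emptyset$.
\end{enumerate}
\end{definition}

\begin{problem}
Determine the initial states that have a one-row feasibility constraint, and construct one that is absent except near a loss of feasibility.
\end{problem}

\textbf{Approach:} A half-space that meets a polytope contains one of its vertices. One row therefore cannot force the QP to apply a safe input from the middle of $K(x)$. Instead we choose the row so that any deviation from the safe input can be absorbed by a reserve input, which stays strictly admissible.

\section{Feasibility Constraint}
\label{sec:fc}

\subsection{Example: Adaptive Cruise Control}
\label{sec:acc}

Take the adaptive cruise control (ACC) problem of \cite{XBC} without the resistance force. Let $x_1$ be the distance to a leader of constant speed, minus the required distance, and let $u$ be the deceleration. Then
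\[
\dot x_1=x_2,\qquad \dot x_2=u,\qquad -a\le u\le d,
\]
with $a,d>0$. For linear class $\mathcal K$ functions with slopes $\lambda_1,\lambda_2$, the HOCBF constraint for $x_1\ge0$ is
\begin{equation}\label{eq:front}
u+\beta_1x_2+\beta_0x_1\ge0,
\end{equation}
where $\beta_1=\lambda_1+\lambda_2$ and $\beta_0=\lambda_1\lambda_2$. The method of \cite{XBC} gives the limit $-x_2\le\beta_1d/\beta_0$ on the closing speed, however far away the leader is.

Now add a follower that travels at the speed of the leader. This imposes $x_1\le\bar b$ for some $\bar b>0$, with the HOCBF constraint
\begin{equation}\label{eq:rear}
-u-\beta_1'x_2+\beta_0'(\bar b-x_1)\ge0.
\end{equation}
The coefficients of $u$ in (\ref{eq:front}) and (\ref{eq:rear}) have opposite signs, so no $\varphi$ is aligned with both. Neither $u=d$ nor $u=-a$ stays admissible forever.

\subsection{An Exact Condition}

The first theorem needs only that $\Phi$ is defined.

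\begin{theorem}\label{thm:exact}
An $r$-row feasibility constraint for $x_0$ exists if and only if there is a feasible sequence from $x_0$ in which each $u_k$ lies in a face of $K(x_k)$ of dimension at most $r-1$. In particular, one row suffices if and only if there is a feasible sequence of vertices.
\end{theorem}

\pf Suppose the constraint exists. At a state $x_k$ reached under it, let $P$ be the intersection of $K(x_k)$ with the first $r-1$ rows. The last row holds somewhere on the polytope $P$, so it holds at a vertex $u_k$ of $P$. Let $G$ be the face of $K(x_k)$ that has $u_k$ in its relative interior. If $\dim G\ge r$, some nonzero direction parallel to $G$ is annihilated by the linear parts of the first $r-1$ rows. Then $u_k$ can move both ways in this direction within $P$, which is impossible for a vertex. So $\dim G\le r-1$. By Def.~\ref{def:fc}, the choice can be repeated for all $k<N$.

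For the converse, we show that a point $\bar u$ in a face $G$ of dimension $e$ of a polytope $K$ can be isolated by $e+1$ rows. Let $\ell$ be an affine function that is nonnegative on $K$ and vanishes there exactly on $G$. Let $\ell_1,\dots,\ell_e$ be affine functions whose only common zero in the affine hull of $G$ is $\bar u$. Put $\ell_0=-\sum_{i=1}^e\ell_i$ and impose
\begin{equation}\label{eq:isolate}
\ell_i(u)\ge\ell(u),\qquad i=0,\dots,e.
\end{equation}
The point $\bar u$ satisfies these rows. If $u\in K$ satisfies them, their sum gives $\ell(u)=0$. The $\ell_i(u)$ are then nonnegative with sum zero, so $u=\bar u$. Use these rows at the pairs $(k,x_k)$ of the given sequence, and no rows elsewhere. \eop

\begin{corollary}\label{cor:xbc}
Suppose the hypotheses of Thm.~\ref{thm:xbc} hold and solutions exist for all $t\ge0$. Then $x_0$ has a one-row feasibility constraint for every $h>0$ and every $N\le\infty$.
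\end{corollary}

\pf Apply the constant input $u_{\min}\le0$. By (\ref{eq:xbc}), $\dot\varphi=L_f\varphi+\gamma L_gL_f^{m-1}b\,u_{\min}\ge0$. So $\varphi\ge0$ and $\dot b_F\ge b_F-\alpha_f(b_F)$. Wherever $b_F<0$, the function $e^{-t}b_F$ is therefore nondecreasing. Since $b_F(x_0)\ge0$, it follows that $b_F$ never becomes negative. Hence $u_{\min}\in K(x(t))$ for all $t$. It is a vertex of $U$, and so of $K(x(t))$. Apply Thm.~\ref{thm:exact}. \eop

Thus the states of Thm.~\ref{thm:xbc} are among those where one constant vertex works. Thm.~\ref{thm:exact} does not say how restrictive the vertex condition is, and the rows (\ref{eq:isolate}) leave the QP no choice. We address both points next.

\subsection{A Single Row from a Reserve Input}

Two natural attempts show the difficulty. The first is to keep the state in a round tube about a feasible trajectory $\bar x$. Let $\dot x=u\in[-1,1]^2$, let $\bar x$ be driven by $\bar u=(1,0)$, and put $e=x-\bar x$ with $e_0=0$. Inside the tube, the CBF constraint for $\varepsilon^2-\|e\|_2^2\ge0$ always allows an input $u\in U$ for which $u-\bar u$ is a unit vector orthogonal to $e$. Then $\|e_k\|_2^2=kh^2$, so the tube needs a radius of order $\sqrt{Th}$.

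The second attempt is to round a feasible sequence to vertices in advance. But rounding moves the state, and this moves the vertices. For $U=[-1,1]$ and the constraint $\varepsilon+xu\ge0$, a vertex moves by $1/2$ as $x$ goes from $\varepsilon$ to $2\varepsilon$.

Our row measures each slack relative to the slack of a strictly admissible input $p$.

\begin{lemma}\label{lem:cut}
Let $p\in K^+(x)$. There are weights $\omega_i\ge0$ with sum $1$ such that every $u\in K(x)$ that satisfies the row
\begin{equation}\label{eq:row}
\sum_{i=1}^{\nu}\omega_i\,\frac{s_i(x,u)}{s_i(x,p)}\le1
\end{equation}
also satisfies, with $Q=q+1$,
\begin{equation}\label{eq:cut}
s_i(x,u)\le Q\,s_i(x,p),\qquad i=1,\dots,\nu.
\end{equation}
The weights $\omega_i=1/\nu$ have this property with $Q=\nu$.
\end{lemma}

\pf The last claim holds because the ratios in (\ref{eq:row}) are nonnegative on $K(x)$. For the first, write
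\[
s_i(x,u)/s_i(x,p)=1+a_i^\top(u-p),
\]
and let $P$ be the convex hull of $a_1,\dots,a_\nu$. The sets $(a_i+qP)/(q+1)$ are convex subsets of $P$. Any $q+1$ of them, with repetitions allowed, contain the mean of the corresponding $a_i$. By Helly's theorem they have a common point $c=\sum_i\omega_ia_i\in P$.

Fix $i$ and write $(q+1)c=a_i+qa'$ with $a'\in P$. For $u\in K(x)$ we have $1+a'^\top(u-p)\ge0$. Hence
\[
1+a_i^\top(u-p)\le(q+1)\bigl(1+c^\top(u-p)\bigr).
\]
The last factor is the left side of (\ref{eq:row}). \eop

The existence of $c$ is the classical Minkowski--Radon bound on the asymmetry of a convex set \cite{Grunbaum1963}, and $c$ can be found by linear programming. Equal weights give the cut familiar from analytic centers \cite{Sonnevend1986}. In both cases $p$ satisfies (\ref{eq:row}).

The next definition is robust controlled invariance \cite{Blanchini1999} with slack in the constraints. We write $B(z,\delta)$ for the closed ball of radius $\delta$ about $z$.

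\begin{definition}[Robust family]\label{def:robust}
Let $\rho\ge0$. Sets $Z_k$, $0\le k<N$, are $\rho$-robust if for every $z\in Z_k$ there is $w\in U$ such that
\begin{gather}
s_j(z,w)\ge\rho,\qquad j=1,\dots,J,\label{eq:r1}\\
B(\Phi(z,w),L\rho h)\subset Z_{k+1}\quad\text{if }k+1<N.\label{eq:r2}
\end{gather}
\end{definition}

A union of $\rho$-robust families is $\rho$-robust, so there is a largest one, $V_k^\rho$. If $N=\infty$, it does not depend on $k$. The set $V_0^0$ consists of the states that have a feasible sequence. Outside it, no controller can keep the QPs feasible.

Fix $Q\ge1$ and put
\begin{equation}\label{eq:rho}
R=Q+1,\qquad \rho=3(R+1)Mh.
\end{equation}
Let $Z_k$ be $\rho$-robust. We call $(p,z)$ a \emph{witness for $x$ at step $k$} if $p\in K^+(x)$, $z\in Z_k$ and
\begin{equation}\label{eq:wit}
\|x+RhF(x,p)-z\|\le(R+2)Mh.
\end{equation}
In words, the reserve input $p$ is strictly admissible and predicts a point near $Z_k$ when it is used for $R$ periods. Every witness satisfies
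\begin{equation}\label{eq:near}
\|x-z\|\le(2R+2)Mh.
\end{equation}

\begin{lemma}\label{lem:step}
(i) If $z\in Z_k$ and $\|x-z\|\le2Mh$, then $K^+(x)\ne\emptyset$, and $(p,z)$ is a witness for $x$ at step $k$ for every $p\in K^+(x)$.

(ii) Let $(p,z)$ be a witness for $x$ at step $k$, with $k+1<N$. Let $w\in U$ satisfy (\ref{eq:r1})--(\ref{eq:r2}), and let $u\in K(x)$ satisfy (\ref{eq:cut}). Put
\begin{equation}\label{eq:update}
x^+=\Phi(x,u),\qquad p^+=p+\frac{w-u}{R}.
\end{equation}
Then
\begin{equation}\label{eq:dcbf}
s_i(x^+,p^+)\ge s_i(x,p)/R,\qquad i=1,\dots,\nu,
\end{equation}
and there is $z^+$ such that $(p^+,z^+)$ is a witness for $x^+$ at step $k+1$.
\end{lemma}

\pf (i) For the input $w$ of (\ref{eq:r1}) we have $s_j(x,w)\ge\rho-2Mh>0$ for all $j\le J$. Interior points of $U$ close to $w$ therefore lie in $K^+(x)$. Inequality (\ref{eq:wit}) follows from $\|F(x,p)\|\le M$.

(ii) Since $s_i$ is affine in the input and $1-Q/R=1/R$, (\ref{eq:cut}) gives
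\begin{align*}
s_i(x,p^+)&=s_i(x,p)+\frac{s_i(x,w)-s_i(x,u)}{R}\\
&\ge\frac{s_i(x,p)+s_i(x,w)}{R}.
\end{align*}
For $i>J$, the function $s_i$ does not depend on the state and $s_i(x,w)\ge0$. This proves (\ref{eq:dcbf}) for $i>J$, and in particular $p^+\in U$.

For $i\le J$, (\ref{eq:r1}) and (\ref{eq:near}) give $s_i(x,w)\ge(R+1)Mh$. By (\ref{eq:e1}),
\[
s_i(x^+,p^+)\ge s_i(x,p^+)-Mh\ge s_i(x,p)/R.
\]
Thus (\ref{eq:dcbf}) holds for all $i$, and $p^+\in K^+(x^+)$.

Define $z^+$ by
\[
x^++RhF(x^+,p^+)-z^+=x+RhF(x,p)-z.
\]
Then (\ref{eq:wit}) is preserved, and it remains to show $z^+\in Z_{k+1}$. Since $F$ is affine in the input,
\[
R\,[F(x,p^+)-F(x,p)]=F(x,w)-F(x,u).
\]
Substituting this in the definition of $z^+$ yields
\begin{align*}
z^+-\Phi(z,w)={}&[x^+-x-hF(x,u)]\\
&+Rh\,[F(x^+,p^+)-F(x,p^+)]\\
&+h\,[F(x,w)-F(z,w)]\\
&-[\Phi(z,w)-z-hF(z,w)].
\end{align*}
By (\ref{eq:e1}), (\ref{eq:e2}) and (\ref{eq:near}), the norms of the four terms sum to at most
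\[
\bigl(\tfrac12+R+(2R+2)+\tfrac12\bigr)LMh^2=L\rho h.
\]
Now (\ref{eq:r2}) gives $z^+\in Z_{k+1}$. \eop

Inequality (\ref{eq:dcbf}) is a discrete-time CBF condition \cite{Agrawal2017} for $\min_is_i(x,p)$. This function takes the place of $b_F(x)=\psi_m(x,u_{\min})$, and the single linear row (\ref{eq:row}) enforces its CBF condition with no sampling error. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lip} hold, let $h>0$ and $N\le\infty$, and put
\[
\rho=3(q+3)Mh.
\]
Let $Z_k$ be any $\rho$-robust family, for example $V_k^\rho$. There is a one-row constraint, of the form (\ref{eq:row}) where it is present, with the following properties.
\begin{enumerate}
\item[(i)] It is a feasibility constraint for every $x_0\in Z_0$.
\item[(ii)] It is absent at step $k$ whenever $x\in Z_k$.
\item[(iii)] Along every resulting trajectory from $Z_0$, the set $K(x_k)\cap H_k(x_k)$ has nonempty interior.
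\item[(iv)] Along these trajectories, each $s_j$, $j\le J$, that does not depend on $u$ is positive at all times, also between samples.
\end{enumerate}
If $N=\infty$ and $Z_k$ does not depend on $k$, the constraint can be chosen independent of $k$.
\end{theorem}

\pf Take $Q=q+1$, so that $\rho$ agrees with (\ref{eq:rho}). Let $S_k$ be the set of states that have a witness at step $k$. By Lem.~\ref{lem:step}(i), $Z_k\subset S_k$. For $x\in S_k\setminus Z_k$, choose a witness $(p,z)$ and let $H_k(x)$ be given by (\ref{eq:row}), with the weights of Lem.~\ref{lem:cut}. At all other states put $H_k(x)=\RR^q$. This gives (ii) and the last sentence of the theorem.

If $x\in S_k$, then $H_k(x)$ is a half-space or all of $\RR^q$, and it contains a point of the open set $K^+(x)$. So $K(x)\cap H_k(x)$ has nonempty interior. Outside $S_k$ the constraint is absent. Hence Def.~\ref{def:fc}(a) holds.

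Let $x\in S_k$, $u\in K(x)\cap H_k(x)$ and $k+1<N$. We claim that $\Phi(x,u)\in S_{k+1}$. If $x\notin Z_k$, this follows from Lem.~\ref{lem:cut} and Lem.~\ref{lem:step}(ii). If $x\in Z_k$, take $w$ from Def.~\ref{def:robust}. Then $\Phi(x,w)\in Z_{k+1}$ and $\|\Phi(x,u)-\Phi(x,w)\|\le2Mh$, so Lem.~\ref{lem:step}(i) applies. By induction $x_k\in S_k$ for all $k<N$, which proves (i) and (iii).

Finally, let $(p,z)$ be a witness for $x_k$ and let $t\in[kh,(k+1)h]$. By (\ref{eq:near}), $\|x(t)-z\|\le(2R+3)Mh<\rho$. Together with (\ref{eq:r1}) this gives (iv). \eop

The value of $\rho$ depends neither on the horizon nor on the number of safety constraints. Writing $V^{\rm one}$ for the set of states that have a one-row feasibility constraint, we have shown
\[
V_0^{3(q+3)Mh}\subset V^{\rm one}\subset V_0^0 .
\]

\subsection{Conditions on the Original Problem}

On a finite horizon, robustness follows from slack along one trajectory. Define the \emph{feasibility margin}
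\[
\mu(x_0)=\max_{\bar u\in U^N}\ \min_{k<N,\ j\le J}s_j(\bar x_k,\bar u_k),
\]
where $\bar x_0=x_0$ and $\bar x_{k+1}=\Phi(\bar x_k,\bar u_k)$. A feasible sequence exists if and only if $\mu(x_0)\ge0$.

\begin{corollary}\label{cor:finite}
Let Assumption~\ref{as:lip} hold and let $N<\infty$.
\begin{enumerate}
\item[(i)] One and the same one-row constraint is a feasibility constraint for all $x_0$ with
\begin{equation}\label{eq:threshold}
\mu(x_0)\ge3(q+3)Me^{LT}h.
\end{equation}
It is absent whenever the remaining steps can be completed with this margin.
\item[(ii)] Suppose a measurable input $u:[0,T]\to U$ gives $s_j(x(t),u(t))\ge\varepsilon$ for all $j\le J$ and almost all $t$, with $x(0)=x_0$. Then (\ref{eq:threshold}) holds if $(3q+10)Me^{LT}h\le\varepsilon$.
\item[(iii)] Suppose $\bar u\in U^N$ has margin at least $3(\nu+2)Me^{LT}h$ from $x_0$. Choose any $p_0\in K^+(x_0)$, and use the row and the update
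\begin{equation}\label{eq:closed}
\sum_{i=1}^{\nu}\frac{s_i(x_k,u_k)}{s_i(x_k,p_k)}\le\nu,\quad
p_{k+1}=p_k+\frac{\bar u_k-u_k}{\nu+1}.
\end{equation}
Then $p_k\in K^+(x_k)$ for all $k<N$, and all augmented QPs are feasible.
\end{enumerate}
\end{corollary}

\pf (i) Let $Z_k$ be the set of $z$ for which some inputs $\bar u_k,\dots,\bar u_{N-1}\in U$, applied from $\bar x_k=z$, give
\begin{equation}\label{eq:tight}
s_j(\bar x_l,\bar u_l)\ge\rho e^{L(l-k)h},\qquad k\le l<N,\ j\le J.
\end{equation}
Take $w=\bar u_k$, so that (\ref{eq:r1}) holds. Move $\bar x_{k+1}$ by at most $L\rho h$ and keep the later inputs. By (\ref{eq:e3}), the slack at step $l>k$ is still at least
\[
\rho e^{L(l-k-1)h}(e^{Lh}-Lh)\ge\rho e^{L(l-k-1)h}.
\]
This proves (\ref{eq:r2}). A margin of $\rho e^{LT}$ implies (\ref{eq:tight}), so Thm.~\ref{thm:main} gives the claim.

(ii) Let $\bar u_k$ be the mean of $u$ over $[kh,(k+1)h]$. Since $F$ and $s_j$ are affine in the input,
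\begin{gather*}
\|x((k+1)h)-\Phi(x(kh),\bar u_k)\|\le LMh^2,\\
s_j(x(kh),\bar u_k)\ge\varepsilon-Mh.
\end{gather*}
By (\ref{eq:e3}) and induction, $\|\bar x_k-x(kh)\|\le Mh(e^{Lkh}-1)$. Hence $\mu(x_0)\ge\varepsilon-Me^{LT}h$.

(iii) Take $Q=\nu$ in (\ref{eq:rho}), and define $Z_k$ by (\ref{eq:tight}) with the given sequence $\bar u$. As in (i), this family is $\rho$-robust, and $w=\bar u_k$ serves every $z\in Z_k$. Since $x_0\in Z_0$, the pair $(p_0,x_0)$ is a witness by Lem.~\ref{lem:step}(i). Now apply Lem.~\ref{lem:cut} with equal weights and Lem.~\ref{lem:step}(ii) at each step. The input $p_k$ satisfies every constraint of the $k$-th QP. \eop

\begin{remark}
The rule (\ref{eq:closed}) needs no set computation. It stores $p_k$, and it keeps the state near the trajectory of $\bar u$. The constraint in (i) leaves the QP unchanged on all of $Z_k$, but it requires a membership test for $Z_k$ and a choice of witness. After the state leaves $Z_k$, Lem.~\ref{lem:step} supplies the witnesses.
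\end{remark}

On an infinite horizon, we can compare $V^\rho$ with $V^0$ for linear systems.

\begin{corollary}\label{cor:linear}
Let $N=\infty$ and $F(x,u)=Ax+Bu$ with $(A,B)$ stabilizable. Suppose the $s_j$ are affine in $(x,u)$, the set $\{x:K(x)\ne\emptyset\}$ is bounded, and $0\in K^+(0)$. There are $C,h_0>0$ such that, for $h\le h_0$, one time-invariant row is a feasibility constraint for every $x_0\in(1-Ch)V^0$ and is absent on that set. Properties (iii) and (iv) of Thm.~\ref{thm:main} hold as well.
\end{corollary}

\pf By Remark~\ref{rem:local} we may use Assumption~\ref{as:lip}. Choose $\Gamma$ such that $A+B\Gamma$ is Hurwitz. Let $E$ be a sublevel set of a strict quadratic Lyapunov function for this matrix, so small that $\Gamma z\in K^+(z)$ on $E$. The map $z\mapsto\Phi(z,\Gamma z)$ is $I+h(A+B\Gamma)+O(h^2)$. For some $\kappa>0$ and all small $h$, it therefore sends $E$ into $(1-\kappa h)E$. So $E$ is $\rho_0$-robust for some $\rho_0>0$ that does not depend on $h$.

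Put $\theta=3(q+3)Mh/\rho_0=:Ch$, which is less than $1$ for small $h$, and let $Z=(1-\theta)V^0+\theta E$. For a point of $Z$, take the same convex combination of the inputs that Def.~\ref{def:robust} provides for its two components. Since $\Phi$ is linear and the $s_j$ are affine, $Z$ is $\theta\rho_0$-robust. It contains $(1-\theta)V^0$. Apply Thm.~\ref{thm:main}. \eop

\subsection{The Margin Is Optimal}

By Thm.~\ref{thm:exact}, $q+1$ rows need no margin at all. We now bound the margin for fewer rows, first from above.

\begin{corollary}\label{cor:rows}
Let Assumption~\ref{as:lip} hold, let $N<\infty$, $2\le r\le q$ and $Q=\lceil q/(r-1)\rceil$. There is an $r$-row feasibility constraint for all $x_0$ with $\mu(x_0)\ge3(Q+2)Me^{LT}h$.
\end{corollary}

\pf Let $p\in K^+(x)$. Apply Thm.~\ref{thm:dobbins} to $K(x)\times[0,1]^{Q(r-1)-q}$ and project. This writes $p$ as the mean of points $u^1,\dots,u^Q$ in faces of $K(x)$ of dimension at most $r-1$. All slacks at these points are nonnegative, so $u^1$ satisfies (\ref{eq:cut}). The rows (\ref{eq:isolate}) isolate $u^1$. Use them in place of (\ref{eq:row}), with $\rho$ from (\ref{eq:rho}), in the proofs of Thm.~\ref{thm:main}(i) and Cor.~\ref{cor:finite}(i). \eop

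\begin{theorem}\label{thm:lower}
Let $1\le r\le q/2$ and $k_0=\lfloor q/(2r)\rfloor$. Suppose $k_0h\le1/6$, $k_0<N<\infty$ and
\[
0<\varepsilon<\min\{1/2,\ k_0e^{T}h/21\}.
\]
There is a system with $q$ inputs and one CBF constraint that satisfies Assumption~\ref{as:lip} with $L=1$ and $M=3$, and a state $x_0$ with $\mu(x_0)=\varepsilon$ that has no $r$-row feasibility constraint. For $q=2$, the set $U$ is a box.
\end{theorem}

\pf Let $\Sigma$ be the probability simplex in $\RR^q$, parametrized by its first $q-1$ coordinates. The input is $(v,v_0)\in\Sigma\times[-1,0]$. The state is $x=(y,\zeta,\xi)\in\RR^q\times\RR\times\RR$, with norm $\max\{\|y\|_1+|\zeta|,|\xi|\}$. Put $\eta(x)=\min\{\|y\|_1+|\zeta|,1\}$ and
\begin{gather*}
\dot y=v-\mathbf 1/q,\qquad \dot\zeta=\eta(x),\\
\dot\xi=\tfrac12\bigl(v_0+\varepsilon-\eta(x)-\tanh\xi\bigr).
\end{gather*}
Take $b=\xi$ and $\alpha_1=\frac12\tanh$. After multiplication by $2$, the CBF constraint is
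\[
s_1=v_0+\varepsilon-\eta(x)\ge0.
\]
Assumption~\ref{as:lip} holds with $L=1$ and $M=3$. Let $x_0=0$. The input $v=\mathbf 1/q$, $v_0=0$ keeps $\eta=0$, so $\mu(x_0)=\varepsilon$. The set $K(x)$ equals $\Sigma\times[\eta(x)-\varepsilon,0]$ if $\eta(x)\le\varepsilon$, and it is empty otherwise.

Suppose an $r$-row feasibility constraint exists. Thm.~\ref{thm:exact} gives a feasible sequence in which each $v$ has at most $r$ nonzero entries. Along it, $\|y\|_1+|\zeta|\le\varepsilon$ at the samples $k<N$, and $\|y\|_1+|\zeta|\le\varepsilon+3h\le1$ between them. Hence $\zeta\ge0$ and $\dot\zeta=\zeta+\|y\|_1$.

Divide time into consecutive windows of length $\tau=k_0h$. In each complete window, at least $q/2$ entries of $v$ vanish throughout. The corresponding entries of $y$ have slope $-1/q$ there. This has two consequences.

First, at least $q/2$ entries of $y(\tau)$ equal $-\tau/q$. The entries of $y$ sum to zero, so $\|y(\tau)\|_1\ge\tau$. Therefore $\varepsilon\ge\tau$.

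Second, on a window, the absolute value of an affine function of slope $-1/q$ has integral at least $\tau^2/(4q)$. So $\|y\|_1$ has integral at least $\tau^2/8$, and
\[
\zeta((l+1)\tau)\ge e^{\tau}\zeta(l\tau)+\tau^2/8.
\]
Since $e^\tau-1\le2\tau$, this gives $16\zeta(l\tau)\ge\tau(e^{l\tau}-1)$.

Take $l=\lfloor(N-1)/k_0\rfloor$. Then $\zeta(l\tau)\le\varepsilon$ and $l\tau\ge T-\tau$. Adding $\varepsilon\ge\tau$, we obtain $17\varepsilon\ge\tau e^{T-1/6}$. Since $17e^{1/6}<21$, this contradicts the choice of $\varepsilon$. \eop

Thus, for $1\le r\le q/2$, $L=1$, $M=3$ and small $h$, the margin that $r$ rows need in the worst case lies between two absolute multiples of $(q/r)e^{T}h$. The case $r=1$ shows that (\ref{eq:threshold}) is optimal up to an absolute constant. The lower bound that grows with $q$ uses a simplex of inputs, and we do not claim it for boxes.

\section{CASE STUDIES}
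\label{sec:case}

We return to the two problems of Sec.~\ref{sec:acc}, with $N=\infty$. Both are treated analytically.

\textbf{Leader only.} Under full braking, the left side of (\ref{eq:front}) at time $t$ is
\[
G(t,x)=d+\beta_1(x_2+dt)+\beta_0\bigl(x_1+x_2t+\tfrac12dt^2\bigr).
\]
A polynomial prediction of this kind is applied to the safety function itself in \cite{Breeden2021}. No other input gives a larger $u$, $x_1$ or $x_2$ at any time. So
\[
V^0=\{x:G(lh,x)\ge0\text{ for all integers }l\ge0\}.
\]
Full braking is a vertex, and by Thm.~\ref{thm:exact} one row covers all of $V^0$ for every $h$.

To find the row, apply $u$ instead of $d$ during the first period. This lowers the slack at step $l\ge1$ by $(d-u)(\beta_1h+\beta_0h^2(l-\frac12))$. Hence $\Phi(x,u)\in V^0$ if and only if
\[
u\ge d-\min_{l\ge1}\frac{G(lh,x)}{\beta_1h+\beta_0h^2(l-\frac12)}.
\]
Imposed on $V^0$, this row removes exactly those inputs after which infeasibility is unavoidable.

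The conditions of \cite{XBC} amount to $G(0,x)\ge0$ and $\partial_tG(0,x)\ge0$. Minimizing $G$ over $t\in\RR$ shows that $V^0$ also contains every state with
\[
x_1\ge\frac{x_2^2}{2d}+\frac d2\Bigl(\frac1{\lambda_1^2}+\frac1{\lambda_2^2}\Bigr).
\]
Take $\lambda_1=1$, $\lambda_2=2$ and $d=3.924\,\mathrm{m/s^2}$, as in \cite{XBC}. The limit on the closing speed obtained there is $5.89\,\mathrm{m/s}$, which excludes the desired value of $10.11\,\mathrm{m/s}$ at every distance. States with that closing speed lie in $V^0$ whenever $x_1\ge15.5\,\mathrm m$.

\textbf{Leader and follower.} Take (\ref{eq:front}), (\ref{eq:rear}), $x_1\ge0$ and $\bar b-x_1\ge0$ as the safety constraints, with any positive gains. Wherever these are feasible, $x_1$ is bounded, and then (\ref{eq:front}) and (\ref{eq:rear}) bound $x_2$. The input $0$ is strictly admissible at the equilibrium $(\bar b/2,0)$, and the system is controllable. So Cor.~\ref{cor:linear} applies after a shift of the origin. For small $h$, one time-invariant row keeps the QPs feasible forever on the largest feasible set, shrunk about this equilibrium by a factor $1-O(h)$. Both distance requirements then hold between samples as well.

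\section{CONCLUSION \& FUTURE WORK}
\label{sec:conclusion}

For bounded Lipschitz dynamics, Lipschitz constraints and a polytope of inputs, we have characterized when one added linear constraint keeps a sequence of CBF-based QPs feasible. No sign or alignment condition is needed. On a finite horizon, a margin proportional to the sampling period suffices, and in the worst case it cannot be reduced by more than an absolute constant factor.

Three questions remain. The row of Thm.~\ref{thm:main} need not be continuous in the state, and the inputs may chatter while it is present, so it would be useful to know the margin required under input rate limits. For nonlinear systems on an infinite horizon, we have not estimated the distance between $V^\rho$ and $V^0$. Finally, we do not know the optimal dependence on $q$ when $U$ is a box.

\end{document}
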